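# The Price of an Unknown Gap in Max-Min Fair Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a max-min fair bandit, $N$ players with heterogeneous rewards share $K$ arms for $T$ rounds, and each round is judged by its worst-off player. Wang, Zhang and Li (2025) achieve regret $O((N^2+K)\log T/\Delta)$ without knowing the gap $\Delta$, and prove this optimal for $\Delta<1/N$. We determine which gap-dependent guarantees a single policy can offer. For means in $[0,1]$ and gaps $KT^{-1/3}\le\Delta\le1/8$, the best guarantees are, up to universal constants, the one-parameter family

$$\rho+\Big(\frac K\Delta+\frac{N^2}{\Delta(1+N\Delta)}\Big)\log T+\frac{N^2}{\Delta}\,e^{-\rho\Delta^2/N},\qquad \rho\ge0 .$$

The worst-case regret of every policy lies above one of these curves. Every curve is attained by a centralized policy, and within a factor $O(\log N)$ by a decentralized policy in the communication model of Wang et al. For $K=N$, the earlier bound can thus be improved by a factor of order $N$ at constant gaps, but the improvements at different gaps conflict. When $T\ge(11N)^3$, the smallest possible loss against policies that know the gap is a factor $\Theta(1+N^{2/3}/\log T)$. The lower bound uses instances with tied means, which the model allows.

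## 1. Introduction

Multi-player bandits model users who learn to share resources, such as radio channels, on which simultaneous use causes a collision. When users value the resources differently, a natural objective is the assignment that maximizes the smallest expected reward. Bistritz et al. (2020) introduced regret minimization for this objective.

The best known guarantee is due to Wang et al. (2025). Their Decentralized Fair Elimination algorithm (DFE) has regret $O((N^2+K)\log T/\Delta)$, where $\Delta$ is the distance from the max-min value to the nearest mean below it. The term $N^2$ arises because DFE never plays an eliminated player-arm pair, and covering the surviving pairs under that restriction can take order $N^2$ matchings. Their matching lower bound is asymptotic in $T$ and assumes $\Delta<1/N$.

Outside that range there is room to improve. A policy that is willing to play eliminated pairs can cover the same $N^2$ pairs with only $N$ matchings. Each such round has constant regret instead of regret $\Delta$, so the exchange is profitable when $\Delta>1/N$.

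The difficulty is that the policy does not know $\Delta$. Many pairs may look tied at the max-min value. If they really are tied, exploring them slowly is free and every unfair round is wasted. If one of them is slightly better, slow exploration delays its discovery. We show that this conflict is unavoidable and that it is the only one. A single number $\rho$, the regret that a policy accepts on instances with a large gap, determines the best it can do at the other gaps.

**Our Contribution.** All results assume independent 1-subgaussian rewards with means in $[0,1]$. The bounds match at every *resolvable* gap. This condition, defined in Section 2, includes the range in the abstract and also allows shorter horizons, where the last term of the curve is capped.

1. In Section 3, we give a centralized algorithm that attains the curve with parameter $\rho$ at all gaps simultaneously. A decentralized version loses a factor $O(\log(eN))$ in the first and last terms only.
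2. In Section 4, we prove that every policy, even a centralized one, lies above one of the curves at all resolvable gaps.
3. In Section 5, we deduce that for $T\ge(11K)^3$, not knowing a resolvable gap costs centralized policies a factor $\Theta(1+\min\{N/K^{1/3},N^2/K\}/\log T)$.

**Related Work.** Wang et al. (2025) is the closest work. We use their elimination rule, their round-robin over the arms outside a base matching, and their idea of an instance whose uncertain pairs can be played fairly only one at a time. Du et al. (2021) study pure exploration with the same bottleneck objective, sampling one base arm per round.

Regret frontiers appear in Lattimore (2015), who trades off regret against different arms. The nearest result in form is that of Liu and Sellke (2022), who characterize gap-dependent guarantees for homogeneous players that cannot communicate. Their obstacle is coordination, whereas ours persists with a controller. Zhu and Nowak (2020) and Ji et al. (2026) prove that one cannot adapt to the number of optimal arms. For feedback graphs, Marinov et al. (2022) show that finite-time terms can be traded between instances, and Kocák and Carpentier (2023) quantify the value of costly informative actions.

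Our test follows the explore-then-verify pattern of Karnin (2016). Our lower bound uses the truncated second moment method (see Ingster and Suslina, 2003). It exploits the same effect that makes noisy threshold functions cost an extra logarithm (Feige et al., 1994; Gu et al., 2025).

## 2. Preliminaries

There are $N$ players, $K$ arms and $T$ rounds, with $N\le K$ and $2\le K\le T$. Each player-arm pair $p$ has a 1-subgaussian reward with mean $\mu_p\in[0,1]$, independent across pairs and rounds. Players who select the same arm collide and receive zero. Every other player observes its reward.

A *matching* $m$ assigns distinct arms to all players, and we view it as a set of $N$ pairs. Let $\gamma(m)=\min_{p\in m}\mu_p$. Fix a maximizer $m^*$ and write $\gamma^*=\gamma(m^*)$. A round has regret $\gamma^*-\gamma(m)$ if $m$ is played, and $\gamma^*$ if there is a collision. We write $R(T,\nu,\pi)$ for the expected total regret of policy $\pi$ on instance $\nu$.

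Policies know $N$, $K$ and $T$. A *centralized* policy sees all observations. For *decentralized* policies we adopt the convention of Wang et al. (2025, Section 3.3): players know their indices, and can pool their estimates in a communication phase of $N$ rounds, each with regret $\gamma^*$. A controller can simulate such a policy without increasing its regret, so centralized lower bounds apply to both kinds.

Let $\mathcal I(\Delta)$ be the set of instances with no mean in $(\gamma^*-\Delta,\gamma^*)$. As in Wang et al., ties are allowed. The *regret profile* of $\pi$ is the nonincreasing function

$$r_\pi(\Delta)=\sup_{\nu\in\mathcal I(\Delta)}R(T,\nu,\pi),\qquad 0<\Delta\le1 .$$

For $\rho\ge0$, define

$$B(\Delta)=\frac K\Delta+\frac{N^2}{\Delta(1+N\Delta)},\qquad G_\rho(\Delta)=\max_{\Delta\le\epsilon\le1}\min\Big\{\epsilon T,\ \frac{N^2}{\epsilon}e^{-\rho\epsilon^2/N}\Big\},$$

$$\Phi_\rho(\Delta)=\rho+B(\Delta)\log T+G_\rho(\Delta).$$

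We always have $G_\rho(\Delta)\le N^2\Delta^{-1}e^{-\rho\Delta^2/N}$, with equality when $T\ge N^2/\Delta^2$.

A gap $\Delta\le1/8$ is *resolvable* if $B(\Delta)\le\Delta T^{0.9}$. Any fixed exponent below 1 would serve. Every $\Delta\in[KT^{-1/3},1/8]$ is resolvable, and on that range $\Phi_\rho$ is the curve in the abstract.

Logarithms are natural, and all implied constants are universal. We use three elementary facts for $0<\eta\le1$:

$$\eta B(\eta)\text{ is nonincreasing},\qquad \eta^2B(\eta)\text{ is nondecreasing},\qquad \frac{N\log(1+N\eta)}{\eta^2}=O(B(\eta)\log T).\tag{1}$$

For the last one, bound $\log(1+N\eta)$ by $N\eta$ if $N\eta\le1$, and by $2\log T$ otherwise.

## 3. Test-Then-Eliminate Algorithm

The algorithm keeps a set $\mathcal P$ of active pairs, which is always a union of matchings. It pays for an elimination only after verifying that two matchings in $\mathcal P$ have different values. The period between two eliminations is an *epoch*. Within an epoch, the only rounds played outside $\mathcal P$ form a *survey* of length $O(\rho)$, whose samples are reused by all tests of that epoch.

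**Algorithm 1** Test-Then-Eliminate, with parameter $\rho$

1. Let $\mathcal P$ contain all pairs. Open an epoch with an empty survey.
2. For each scale $\eta=1,\frac12,\frac14,\dots$, until the horizon is reached:
   - Run the testing phase at scale $\eta$.
   - If it raises an alarm, run the elimination phase at scale $\eta$, and then open a new epoch with an empty survey.

At the start of an epoch, fix a matching $m^0\subseteq\mathcal P$. An active pair is a *core* pair if its arm is used by $m^0$, and an *outer* pair otherwise. We use three families of matchings.

- **Outer cover.** For each $r\in[K]$, player $i$ takes arm $i+r \pmod K$ if this is an outer pair, and otherwise keeps its arm in $m^0$. These $K$ matchings lie in $\mathcal P$ and cover the outer pairs.
- **Slow cover.** For each core pair, choose a matching in $\mathcal P$ that contains it. There are at most $N^2$ of these.
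- **Fast cover.** The $N$ cyclic shifts of the arms of $m^0$ among the players cover the core pairs, but may leave $\mathcal P$.

### 3.1. Testing Phase

The test looks for a nearly best and a nearly worst matching in $\mathcal P$. Define

$$\phi(\eta)=\max\Big\{e^{-400\rho\eta^2/N},\ \frac1{1+N\eta}\Big\}.$$

At scale $\eta$, the test uses

$$u=\frac2{\eta^2},\qquad \delta=\frac{\phi(\eta)}e,\qquad j_0=\Big\lfloor2\log\frac1{\phi(\eta)}\Big\rfloor,\qquad H=\lceil e^2N^2\phi(\eta)\rceil+1 .$$

A *block* consists of $u$ samples. Each active pair $p$ has a list of $j_p$ blocks, an empirical mean $\hat\mu_p$ computed from that list, and a *weight* $w_p=e^{-j_p}$. The weight $w(S)$ of a set of pairs is the sum of their weights. To *play a block* of $m$ is to play $m$ for $u$ rounds and append the samples to the lists of its pairs.

**Algorithm 2** Test at scale $\eta$

1. Extend the survey with the fast cover, if necessary, until it holds at least $j_0u$ samples of each core pair. Start each core list with the first $j_0u$ of them. Start each outer list empty.
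2. Play $\lceil\log(2NK/\delta)\rceil$ blocks of each matching in the outer cover.
3. While the core pairs of some matching $m\subseteq\mathcal P$ have total weight above $\delta/2$, play a block of $m$.
4. For $t=1,\dots,H$, choose $m_t^+\subseteq\mathcal P$ maximizing $\min_{p\in m}\hat\mu_p$, and choose $m_t^-\subseteq\mathcal P$ containing an active pair $p_t$ of least empirical mean. Then play a block of each.
5. Draw $\tau$ uniformly from $[H]$. Play each of $m_\tau^+$ and $m_\tau^-$ for $\lceil8\log T/\eta^2\rceil$ rounds, and estimate their pairs from these rounds alone. Raise an alarm if the least estimate in $m_\tau^+$ exceeds the least estimate in $m_\tau^-$ by more than $3\eta$.

All unspecified choices follow a fixed order. In particular, Steps 1–3 do not look at rewards.

### 3.2. Elimination Phase

Use the outer cover together with the fast cover if $N\eta>1$, and together with the slow cover otherwise. Play each of these matchings for $\lceil512\log T/\eta^2\rceil$ rounds, and estimate each active pair from that many fresh samples.

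Let $\tilde\gamma$ be the max-min value of these estimates over matchings in $\mathcal P$. Replace $\mathcal P$ by the union of its matchings whose least estimate is at least $\tilde\gamma-\eta/4$.

### 3.3. Communication Phase

Step 4 of the test needs frequent coordination. The decentralized version avoids this by collecting more samples in advance. Let $J=\lceil\log(2N^2/\delta)\rceil=O(\log(eN))$, and make the following changes.

- If $j_0\ge1$, use $J$ in place of $j_0$ in Step 1, and skip Step 3.
- If $j_0=0$, replace Step 3 by $J$ blocks of each matching in the slow cover.
- Set $H=1$.

The players pool their estimates before Step 4, after the sampling in Step 5, and after the sampling of an elimination. This gives at most three communication phases per scale.

### 3.4. Analysis and Discussion

The following theorem is proved in Appendix B.

**Theorem 3.1.** *For every $\rho\ge0$, the centralized Algorithm 1 satisfies, simultaneously for all $\Delta\in(0,1]$,*

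$$r_\pi(\Delta)=O(\Phi_\rho(\Delta)).$$

*Its decentralized version satisfies*

$$r_\pi(\Delta)=O\big(B(\Delta)\log T+(\rho+G_\rho(\Delta))\log(eN)\big).$$

*Remark 1.* With $\rho=64K\log T$, the centralized bound is $O((N^2+K)\log T/\Delta)$ at every gap, and $O(K\log T)$ for $\Delta\ge1/8$. With $\rho=64N\log N$, the decentralized version also retains the DFE guarantee, and has regret $O(K\log T+N\log^2(eN))$ for $\Delta\ge1/8$.

*Remark 2.* Estimating all core pairs accurately at once would add a factor $\log N$ to the last term of $\Phi_\rho$. Step 3 asks only that the error probabilities have a small sum along each matching, which is enough to protect $m^*$. Many other pairs may remain misestimated. Step 4 corrects them when they are selected.

## 4. Regret Lower Bound

We now show that the curves $\Phi_\rho$ cannot be improved.

**Theorem 4.1.** *There are universal constants $C_1,c>0$ with the following property. Let $\pi$ be any centralized policy, possibly randomized, and put $\rho=C_1r_\pi(1/2)$. For every $\Delta\le1/8$,*

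$$r_\pi(\Delta)\ge c\Big(\rho+B(\Delta)\log\Big(1+\frac{\Delta T}{B(\Delta)}\Big)+G_\rho(\Delta)\Big).$$

*In particular, $r_\pi(\Delta)=\Omega(\Phi_\rho(\Delta))$ at every resolvable gap.*

Thus, for any policy, some choice of $\rho$ in Algorithm 1 has a profile that is as good, up to a constant, at all resolvable gaps at once.

The proof uses Bernoulli instances of the following form. There are $h$ *teams* of $g$ players, and the other $N-hg$ players are *residents*. Each team has $g-1$ private arms, and there are $q$ shared arms.

- A team member has mean 1 on the private arms of its team.
- A resident has mean 1 on the shared arms.
- A team member has mean $1/2$ on the shared arms. We call these pairs *candidates*. Each team has $gq$ of them.
- Every other mean is 0.

We use the *tight* layout, with $q=N-h(g-1)$, and the *wide* layout, with $h=g=1$ and $q=K$. The instances differ only in that some candidates are raised slightly above $1/2$.

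A round is *wasteful* if it has a collision or plays a pair of mean 0. Such a round has regret at least $1/2$ and reveals at most $g$ candidate rewards per team.

*Claim 1.* In a round that is not wasteful, each team plays exactly one candidate. Conversely, any choice of one candidate per team, on distinct arms, extends to a matching that is not wasteful.

*Proof.* This is immediate in the wide layout. In the tight layout, the residents occupy $N-hg=q-h$ shared arms. Each team has one private arm too few, so it needs a shared arm, and only $h$ remain. For the converse, place the other team members on their private arms and the residents on the unused shared arms. $\square$

The max-min value therefore rises above $1/2$ only if *every* team has a raised candidate. If some team has none, then $\gamma^*=1/2$ and the instance lies in $\mathcal I(1/2)$. On such an instance, $\pi$ has at most $2r_\pi(1/2)$ wasteful rounds in expectation.

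Theorem 4.1 follows from the next two lemmas. All three proofs are in Appendix C.

**Lemma 4.2.** *For every policy $\pi$ and every $\epsilon\le1/8$,*

$$r_\pi(\epsilon)=\Omega\big(B(\epsilon)\log(1+\epsilon T/B(\epsilon))\big).$$

**Lemma 4.3.** *Let $c_0$ be the constant of Lemma D.2, and put $C_1=384/c_0$ and $\rho=C_1r_\pi(1/2)$. Let $\epsilon\le1/8$ and $h=\lfloor e^{\rho\epsilon^2/(2N)}\rfloor$. If $h\le\sqrt N/4$, then*

$$r_\pi(\epsilon)\ge\frac\epsilon4\Big\lfloor\min\Big\{T,\ \frac{c_0N^2}{24h\epsilon^2}\Big\}\Big\rfloor .$$

In Lemma 4.3, the number of teams grows with the policy's tolerance for wasteful rounds. It is chosen so that the policy cannot tell whether all teams have a raised candidate or all but one do.

## 5. The Price of Adaptation

Let $r^*(\Delta)=\inf_\pi r_\pi(\Delta)$ be the best guarantee of a centralized policy designed for the gap $\Delta$.

**Corollary 5.1.** *At every resolvable gap, $r^*(\Delta)=\Theta(B(\Delta)\log T)$. Moreover, if $T\ge(11K)^3$, then over centralized policies*

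$$\inf_\pi\ \sup_{\Delta\text{ resolvable}}\frac{r_\pi(\Delta)}{r^*(\Delta)}=\Theta\Big(1+\frac\kappa{\log T}\Big),\qquad \kappa=\min\Big\{\frac N{K^{1/3}},\frac{N^2}K\Big\}.$$

*Proof.* Theorem 4.1 gives the lower bound on $r^*$. For the upper bound, take $\rho=N\log(1+N\Delta)/\Delta^2$ in Theorem 3.1. Then $G_\rho(\Delta)\le B(\Delta)$, and (1) bounds $\rho$.

By the two theorems, it remains to estimate the infimum over $\rho$ of

$$Q(\rho)=\sup_{\Delta\text{ resolvable}}\frac{\rho+G_\rho(\Delta)}{B(\Delta)} .$$

For the upper bound, take $\rho=K\kappa$. Then $\rho/B(\Delta)\le\kappa$, and

$$\frac{G_\rho(\Delta)}{B(\Delta)}\le\min\Big\{\frac{N^2}K,\ 1+N\Delta e^{-\rho\Delta^2/N}\Big\}\le\min\Big\{\frac{N^2}K,\ 1+\sqrt{\frac{N^3}{K\kappa}}\Big\}\le1+\kappa .$$

For the lower bound, we may assume $\kappa\ge1$. The hypothesis gives $T^{0.9}\ge576K^{8/3}$.

If $\rho\ge K\kappa$, take $\Delta=1/8$. Since $B(1/8)\le72K$, this gap is resolvable and $Q(\rho)\ge\kappa/72$.

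If $\rho<K\kappa$, take $\Delta=\kappa/(8N)$. Then

$$\frac{N^2}{\Delta^2}\le64K^{8/3},\qquad \Delta B(\Delta)\le K+\frac N\Delta\le\frac{9N^2}\kappa,\qquad \frac{\rho\Delta^2}N\le\frac1{64}.$$

The first two inequalities show that $\Delta$ is resolvable and $T\ge N^2/\Delta^2$. Hence $Q(\rho)\ge e^{-1/64}\kappa/9$. $\square$

For decentralized policies the same lower bound holds, and the same choice of $\rho$ gives a ratio $O(1+\kappa\log(eN)/\log T)$.

## 6. Conclusion

We have determined the achievable regret profiles of centralized max-min fair bandits at all resolvable gaps, up to universal constants. For $K=N$, the DFE guarantee exceeds the known-gap optimum by a factor as large as order $N$. When $T\ge(11N)^3$, this factor can be reduced to order $1+N^{2/3}/\log T$, and no further.

We do not know whether the extra $\log N$ in the decentralized bound is necessary. Our decentralized result also uses the communication convention of Wang et al., and does not account for encoding estimates bit by bit in collisions. Finally, the lower bound relies on ties at the max-min value, and the frontier may differ if ties are excluded.

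# Appendix

## A. Notation

| Symbol | Meaning |
|---|---|
| $r_\pi(\Delta)$ | Worst regret of $\pi$ over instances with gap at least $\Delta$ |
| $\mathcal P$ | Set of active pairs |
| $\sigma$ | Spread of an epoch, $\gamma^*-\min_{p\in\mathcal P}\mu_p$ |
| $\eta,\ u$ | Current scale and block length |
| $j_p,\ w_p$ | Number of blocks and weight of pair $p$ |
| $h,\ g,\ q$ | Number of teams, team size, number of shared arms |

## B. Proof for Section 3

Call an estimate from Step 5 *accurate* if its error is at most $\eta$. Call an estimate from an elimination accurate if its error is at most $\eta/8$. Each uses fresh samples, so by Lemma D.1 it is inaccurate with probability at most $2T^{-4}$. There are at most $T(2N+NK)\le2T^3$ such estimates.

For the analysis, stop the run as soon as an inaccurate estimate is computed, before acting on it. This happens with probability at most $4/T$, so it changes the expected regret by at most 4. We consider the stopped run from now on.

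Define the *spread* of an epoch as $\sigma=\gamma^*-\min_{p\in\mathcal P}\mu_p$. Every round played inside $\mathcal P$ has regret at most $\sigma$.

**Lemma B.1.** *We always have $m^*\subseteq\mathcal P$. An alarm at scale $\eta$ implies $\sigma>\eta$, and the next epoch has spread at most $\eta/2$.*

*Proof.* An alarm with accurate estimates gives $\sigma\ge\gamma(m_\tau^+)-\gamma(m_\tau^-)>\eta$.

Suppose $m^*\subseteq\mathcal P$ before an elimination. Then $|\tilde\gamma-\gamma^*|\le\eta/8$. Every pair of $m^*$ has estimate at least $\gamma^*-\eta/8\ge\tilde\gamma-\eta/4$, so $m^*$ survives. Every surviving pair has mean at least $\tilde\gamma-3\eta/8\ge\gamma^*-\eta/2$. $\square$

Consequently, each spread is at most half of the previous one, and each epoch starts at a scale that is at least its spread. On an instance in $\mathcal I(\Delta)$, every spread is either 0 or at least $\Delta$.

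Condition on the history at the start of an epoch. Draw in advance independent reward sequences for its survey and for the test at each scale, together with the indices $\tau$. This defines the outcome of the test at every scale, whether or not the epoch reaches it. Different tests share the survey and are dependent. Within one test, however, the list of each pair is an initial segment of an i.i.d. sequence.

**Lemma B.2.** *Steps 2–5 at scale $\eta$ last $O((K\log T+N^2\phi(\eta))/\eta^2)$ rounds. If $x=\sigma/(10\eta)\ge1$, then, given the history at the start of the epoch,*

$$\mathbb P\big(\gamma(m_\tau^+)-\gamma(m_\tau^-)<6\eta\big)\le6e^{-x^2}\phi(\sigma/10).$$

*Proof.* Write $\phi=\phi(\eta)$. After Step 1, the core has weight at most $N^2e^{-j_0}\le eN^2\phi^2$. Each block in Step 3 lowers this weight by more than $(1-1/e)\delta/2$, so Step 3 plays $O(N^2\phi)$ blocks. Step 4 plays $2H$ blocks. Since $1/\delta\le e(1+N)$, Steps 2 and 5 last $O(K\log T/\eta^2)$ rounds. This proves the first claim.

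Let $j_p$ and $w_p$ denote the values at the end of Step 3. They do not depend on the rewards of this epoch. The outer pairs have total weight at most $\delta/2$, so

$$w(m)\le\delta\ \text{ for every matching }m\subseteq\mathcal P,\qquad w(\mathcal P)\le\delta H.\tag{2}$$

Every active pair lies in a matching in $\mathcal P$, so $w_p\le\delta$. By Lemma D.1, the probability that $\hat\mu_p$ ever exceeds $\mu_p+x\eta$ during Step 4 is at most

$$e^{-j_px^2}=w_p^{x^2}\le\delta^{x^2-1}w_p .$$

The same bound holds for falling below $\mu_p-x\eta$.

Fix an active pair $p_0$ of least true mean. By (2), except with probability $2\delta^{x^2}$, throughout Step 4 no pair of $m^*$ is underestimated by more than $x\eta$, and $p_0$ is not overestimated by more than $x\eta$.

Call iteration $t$ *misled* if, at the time of selection, some pair of $m_t^+$ is overestimated by more than $x\eta$, or $p_t$ is underestimated by more than $x\eta$. The responsible pair then receives a new block. Hence each combination of a pair, a list length and a direction of error misleads at most one iteration. The expected number of misled iterations is therefore at most

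$$2\sum_{p\in\mathcal P}\sum_{j\ge j_p}e^{-jx^2}\le4\delta^{x^2-1}w(\mathcal P)\le4\delta^{x^2}H .$$

Since $\tau$ is uniform and independent of Step 4, iteration $\tau$ is misled with probability at most $4\delta^{x^2}$.

Outside these events, the selection rules give

$$\gamma(m_\tau^+)\ge\gamma^*-2x\eta,\qquad \gamma(m_\tau^-)\le\mu_{p_\tau}\le\mu_{p_0}+2x\eta .$$

The difference is at least $\sigma-4x\eta=6x\eta\ge6\eta$.

The total exceptional probability is at most $6\delta^{x^2}=6e^{-x^2}\phi(\eta)^{x^2}$. Finally, $\phi(\eta)^{x^2}\le\phi(x\eta)$, because $(1+N\eta)^{x^2}\ge1+xN\eta$ for $x\ge1$. $\square$

**Lemma B.3.** *Given the history at the start of an epoch with spread $\sigma>0$:*

*(a) Steps 2–5 of its tests have expected total regret $O\big(B(\sigma)\log T+N^2\sigma^{-1}e^{-\rho\sigma^2/N}\big)$.*

*(b) Its survey and elimination, counted only if an alarm is raised, have expected regret $O(B(\sigma)\log T)$.*

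*Proof.* Let $\eta_0$ be the scale in $(\sigma/20,\sigma/10]$, and put $\eta_k=2^{-k}\eta_0$. The epoch starts above $\eta_0$. With accurate estimates, a difference of at least $6\eta$ raises an alarm. Applying Lemma B.2 at scale $\eta_{k-1}$ therefore gives

$$\mathbb P(\text{the epoch reaches }\eta_k)\le6e^{-4^{k-1}}\phi(\sigma/10),\qquad k\ge1.\tag{3}$$

This bound involves a single test and needs no independence between tests.

(a) The function $\phi$ is nonincreasing, and each of these rounds has regret at most $\sigma$. The tests at scales $\eta\ge\eta_0$ thus cost $O((K\log T+N^2\phi(\sigma/20))/\sigma)$ in total. The test at $\eta_k$ costs $O(4^k(K\log T+N^2)/\sigma)$. Multiplying by (3) and summing over $k\ge1$ gives the same order as before. The claim follows from

$$\frac{N^2\phi(\sigma/20)}\sigma\le\frac{N^2}\sigma e^{-\rho\sigma^2/N}+20B(\sigma).$$

(b) Suppose the alarm occurs at scale $\eta$, so that $\eta<\sigma$. The test at a scale $\eta'\ge\eta$ requires a survey of length

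$$Nj_0u\le\frac{4N\log(1+N\eta')}{\eta'^2}=O(B(\eta)\log T),$$

by (1). The survey's length is the largest of these requirements.

The elimination has regret $O((K\sigma+N)\log T/\eta^2)$ if $N\eta>1$, and $O((K+N^2)\sigma\log T/\eta^2)$ otherwise. In both cases the survey and elimination together cost $O((\sigma/\eta)B(\eta)\log T)$. By (1), this is $O((\sigma/\eta)^3B(\sigma)\log T)$.

The factor $(\sigma/\eta)^3$ is bounded for $\eta\ge\eta_0$, and is $O(8^k)$ at $\eta_k$. Summing against (3) proves the claim. $\square$

### B.1. Proof for Theorem 3.1

Fix an instance in $\mathcal I(\Delta)$. Every survey has length at most $1600\rho$, because $j_0\le800\rho\eta^2/N$. Only the last epoch can lack an alarm, and we charge its survey to this bound. An epoch with spread 0 raises no alarm and has no other regret.

The positive spreads are at least $\Delta$ and decrease by a factor of at least 2 each time. Hence, for any $f\ge0$ such that $\sigma f(\sigma)$ is nonincreasing, and any $y\in(0,1]$, every run satisfies

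$$\sum_{\text{epochs with }\sigma\ge y}f(\sigma)\le2f(y).\tag{4}$$

Both bounds in Lemma B.3 have this monotonicity. By part (b) and (4), all remaining surveys and eliminations cost $O(B(\Delta)\log T)$ in expectation.

It remains to bound Steps 2–5. Let $\epsilon_0>0$ solve $\epsilon T=N^2\epsilon^{-1}e^{-\rho\epsilon^2/N}$.

- If $\epsilon_0\le\Delta$, then $G_\rho(\Delta)=N^2\Delta^{-1}e^{-\rho\Delta^2/N}$. Apply part (a) and (4) with $y=\Delta$.
- If $\Delta<\epsilon_0<1$, then $G_\rho(\Delta)=\epsilon_0T$. In epochs with spread below $\epsilon_0$, these steps cost at most $\epsilon_0T$ in total. For the other epochs, apply part (a) and (4) with $y=\epsilon_0$.
- If $\epsilon_0\ge1$, then $G_\rho(\Delta)=T$, which bounds all regret.

In each case the cost is $O(B(\Delta)\log T+G_\rho(\Delta))$. This proves the centralized bound.

In the decentralized version, every core pair has at least $J$ blocks before Step 4. Thus $w(\mathcal P)\le\delta$, so (2) holds with $H=1$ and the probability bound of Lemma B.2 is unchanged. The costs change in three places.

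- **Slow cover.** It is used in a test only when $j_0=0$, that is, when $\phi(\eta)>e^{-1/2}$. So the term $N^2\phi(\eta)$ in Lemma B.2 gains a factor $O(\log(eN))$. Since $\log(eN)=O(\log T)$, only the exponential term of Lemma B.3(a) gains this factor.
- **Survey.** It is extended only when $j_0\ge1$, which implies $N/\eta^2\le800\rho$ and $N\eta\ge\sqrt e-1$. Its required length $2NJ/\eta^2$ is then both $O(\rho\log(eN))$ and $O(B(\eta)\log T)$. Hence Lemma B.3(b) is unchanged, and the last survey costs $O(\rho\log(eN))$.
- **Communication.** A completed test at scale $\eta$ lasts at least $\eta^{-2}$ rounds, so there are $O(\log T)$ scales. Communication costs $O(N\log T)=O(B(\Delta)\log T)$.

Repeating the summation above gives the decentralized bound. $\square$

## C. Proof for Section 4

We use two standard facts (Lattimore and Szepesvári, 2020, Lemma 15.1 and Theorem 14.2). The first is the chain rule for relative entropy. If two instances differ in one pair, the divergence between the laws of the history equals the divergence of that pair's rewards times its expected number of observations under the first instance. The second is the Bretagnolle–Huber inequality: for any event $A$,

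$$\mathbb P(A^c)+\mathbb Q(A)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)} .$$

For $\epsilon\le1/8$, the Bernoulli divergences satisfy $\mathrm{kl}(\frac12,\frac12+\epsilon)\le3\epsilon^2$ and $\mathrm{kl}(\frac12,\frac12+2\epsilon)\le11\epsilon^2$.

### C.1. Proof for Lemma 4.2

Write $r=r_\pi(\epsilon)$, and take a layout with one team and $gq\ge2$. Let $\nu$ raise one candidate $z$ to $1/2+\epsilon$. Then $\nu\in\mathcal I(\epsilon)$.

By Claim 1, a non-wasteful round that observes another candidate observes only that one and has regret $\epsilon$. A wasteful round observes at most $g$ candidates and has regret at least $1/2$. So some candidate $z'\ne z$ has at most $r(1/\epsilon+2g)/(gq-1)$ expected observations under $\nu$.

Let $\nu'$ additionally raise $z'$ to $1/2+2\epsilon$. Then $\nu'\in\mathcal I(\epsilon)$, and every round that is optimal for $\nu$ has regret $\epsilon$ under $\nu'$. Apply the Bretagnolle–Huber inequality to the event that more than $T/2$ rounds are optimal for $\nu$. This gives

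$$2r\ge\frac{\epsilon T}4e^{-r/\beta},\qquad \beta=\frac{gq-1}{11\epsilon(1+2g\epsilon)} .$$

The wide layout has $\beta=\Omega(K/\epsilon)$. For $N\ge2$, the tight layout with $g=\lceil N/2\rceil$ has $\beta=\Omega(N^2/(\epsilon(1+N\epsilon)))$. Hence, for every $N$, some layout has $\beta\ge c'B(\epsilon)$ with a universal $c'\in(0,1/8]$.

Put $y=r/(c'B(\epsilon))$. Then $ye^y\ge\epsilon T/B(\epsilon)$. Since $e^{2y}\ge1+ye^y$, we get $y\ge\frac12\log(1+\epsilon T/B(\epsilon))$. $\square$

### C.2. Proof for Lemma 4.3

Use the tight layout with $h$ teams and $g=\lceil N/(2h)\rceil$. The hypothesis $1\le h\le\sqrt N/4$ gives

$$hg\le N,\qquad q>N/2\ge8,\qquad gq\ge N^2/(4h).$$

Let $n=\lfloor\min\{T,c_0N^2/(24h\epsilon^2)\}\rfloor$, which we may assume is positive, and let $b=16r_\pi(1/2)$.

**The experiment.** For each team $a$, independently draw a uniform candidate $z_a$. Given $S\subseteq[h]$, raise $z_a$ to $1/2+\epsilon$ for each $a\in S$.

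Run $\pi$ for $n$ rounds, but *halt* before any round that would bring the number of wasteful rounds above $b$. Whether a round is wasteful depends only on the selected arms. Let $\omega$ be the resulting history.

Let $\hat z_a$ be the candidate that team $a$ plays most often in non-wasteful rounds, with ties broken in a fixed order. Put $\xi_a=\mathbb 1\{\hat z_a=z_a\}$. Let $\mathbb P_S$ be the law of $(\omega,\xi_1,\dots,\xi_h)$, and write $\mathbb P=\mathbb P_{[h]}$ and $\mathbb P_a=\mathbb P_{[h]\setminus\{a\}}$. We check the two hypotheses of Lemma D.2.

**Factorization.** Let $\lambda$ be the law of $\omega$ when nothing is raised. Let $s_p$ and $t_p$ count the ones and zeros observed on pair $p$ in $\omega$. Define

$$f_a(\omega,\xi_a)=\frac1{gq}\sum_p(1+2\epsilon)^{s_p}(1-2\epsilon)^{t_p},$$

where the sum is over the candidates $p$ of team $a$ with $\mathbb 1\{\hat z_a=p\}=\xi_a$. Define $f_a^0$ in the same way with $\epsilon=0$. Both functions are positive. Since the $z_a$ are independent,

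$$\mathbb P_S(\omega,\xi)=\lambda(\omega)\prod_{a\in S}f_a\prod_{a\notin S}f_a^0 .$$

Thus $L_a=d\mathbb P_a/d\mathbb P=f_a^0/f_a$. For $a\ne a'$, the product $L_aL_{a'}$ is the density of $\mathbb P_{[h]\setminus\{a,a'\}}$, so it has $\mathbb P$-expectation 1.

**Divergence.** Team $a$ observes at most $n+gb$ candidate rewards. When $z_a$ is not raised, it is uniform and independent of $\omega$. Apply the chain rule conditionally on $(z_1,\dots,z_h)$, and then data processing. This gives

$$\mathrm{KL}(\mathbb P_a\|\mathbb P)\le3\epsilon^2\,\frac{n+gb}{gq}\le\frac{12h\epsilon^2n}{N^2}+\frac{6\epsilon^2b}N\le\frac{c_0}2+\frac{c_0}4\cdot\frac{\rho\epsilon^2}N\le c_0\log(eh).$$

The last step uses $\log(eh)\ge\max\{1,\rho\epsilon^2/(2N)\}$. By Lemma D.2, $\mathbb P$ is within total variation distance $1/16$ of $\frac1h\sum_a\mathbb P_a$.

**Regret.** Every instance underlying $\mathbb P_a$ lies in $\mathcal I(1/2)$. By Markov's inequality, $\mathbb P_a(\text{halt})\le1/8$. Also, $\mathbb P_a(\xi_a=1)=1/(gq)\le1/8$.

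Hence, when all $z_a$ are raised, the run halts with probability at most $3/16$, and all $\xi_a$ equal 1 with probability at most $3/16$. Two of the $z_a$ share an arm with probability at most $\binom h2/q\le1/16$. With probability at least $1/2$, none of these three events occurs.

In that case the instance lies in $\mathcal I(\epsilon)$, and by Claim 1 a round is optimal only if it is non-wasteful and plays every $z_a$. Since some $\hat z_a\ne z_a$, at most $n/2$ of the $n$ rounds are optimal. The regret is therefore at least $n\epsilon/2$. Averaging shows that some choice of the $z_a$ on distinct arms has expected regret at least $n\epsilon/4$. $\square$

### C.3. Proof for Theorem 4.1

It suffices to bound each of the three terms by $O(r_\pi(\Delta))$. The first satisfies $\rho=C_1r_\pi(1/2)\le C_1r_\pi(\Delta)$. The second is Lemma 4.2.

For the third, put $\psi(\epsilon)=\min\{\epsilon T,N^2\epsilon^{-1}e^{-\rho\epsilon^2/N}\}$ and fix $\epsilon\in[\Delta,1/8]$. Lemma 4.2 implies

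$$r_\pi(\epsilon)=\Omega(\min\{\epsilon T,K/\epsilon\}).\tag{5}$$

Let $h$ be as in Lemma 4.3, so that $e^{-\rho\epsilon^2/N}\le h^{-2}$.

- If $h>\sqrt N/4$, then $\psi(\epsilon)\le\min\{\epsilon T,16N/\epsilon\}$, which is $O(r_\pi(\epsilon))$ by (5).
- If $h\le\sqrt N/4$, then Lemma 4.3 gives $\psi(\epsilon)=O(r_\pi(\epsilon)+\epsilon)$, and (5) absorbs the rounding term $\epsilon$.

In both cases $\psi(\epsilon)=O(r_\pi(\epsilon))=O(r_\pi(\Delta))$. For $\epsilon\in[1/8,1]$, we have $\psi(\epsilon)\le8\psi(1/8)$. Hence $G_\rho(\Delta)=O(r_\pi(\Delta))$.

Finally, at a resolvable gap, $\log(1+\Delta T/B(\Delta))\ge0.1\log T$. $\square$

## D. Proof for Technical Lemmas

**Lemma D.1.** *Let $\bar X_n$ be the running mean of i.i.d. 1-subgaussian variables with mean $\mu$. For $y>0$ and $n_0\ge1$,*

$$\mathbb P(\exists n\ge n_0:\ \bar X_n\ge\mu+y)\le e^{-n_0y^2/2}.$$

*The same bound holds for deviations below $\mu$.*

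*Proof.* The process $\exp(yn(\bar X_n-\mu)-ny^2/2)$ is a nonnegative supermartingale starting at 1. On the stated event it reaches $e^{n_0y^2/2}$. The maximal inequality for nonnegative supermartingales gives the bound. The other direction is symmetric. $\square$

**Lemma D.2.** *There is a universal $c_0>0$ with the following property. Let $\mathbb P,\mathbb P_1,\dots,\mathbb P_h$ be distributions on a finite set, with densities $L_a=d\mathbb P_a/d\mathbb P$. Suppose that $\mathbb E_{\mathbb P}[L_aL_{a'}]\le1$ for $a\ne a'$, and that $\mathrm{KL}(\mathbb P_a\|\mathbb P)\le c_0\log(eh)$ for all $a$. Then the total variation distance between $\mathbb P$ and $\frac1h\sum_a\mathbb P_a$ is at most $1/16$.*

*Proof.* First let $h\ge3$. Since $y\log(1/y)\le1$ on $(0,1]$, the negative part of $\log L_a$ has $\mathbb P_a$-expectation at most 1. Markov's inequality, applied to the positive part, gives

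$$\mathbb P_a(L_a>\sqrt h)\le\frac{2(c_0\log(eh)+1)}{\log h}\le4c_0+\frac2{\log h}=:\alpha .$$

Put $Y=\frac1h\sum_aL_a\mathbb 1\{L_a\le\sqrt h\}$. Under $\mathbb P$, we have $\mathbb EY\ge1-\alpha$. In $\mathbb EY^2$, the diagonal terms contribute at most $h^{-1/2}$ and the other terms at most 1. The total variation distance is therefore

$$\mathbb E\Big(1-\frac1h\sum_aL_a\Big)_+\le\mathbb E(1-Y)_+\le\sqrt{\mathbb E(1-Y)^2}\le\sqrt{2\alpha+h^{-1/2}} .$$

There is a universal $h_0$ such that this is at most $1/16$ whenever $h\ge h_0$ and $c_0\le2^{-12}$.

For $h<h_0$, Pinsker's inequality and convexity bound the distance by $\sqrt{c_0\log(eh_0)/2}$. Decreasing $c_0$ makes this at most $1/16$ as well. $\square$
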